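\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\At}{\widetilde{A}_N}
\newcommand{\Eb}{\overline{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}

\title{Contracted heavy-Wigner tensors: a short proof of the spectral limit and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

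\begin{document}
\maketitle

\begin{abstract}
Bonnin and Imbert computed the limiting spectral measure of the matrix contraction of a heavy-Wigner tensor with parameters $(M_r)_{r\geq2}$. Here the entries are real, their rescaled moments converge uniformly, and $M_2>0$. We give a short proof, made of one hypergraph count and the Efron--Stein inequality. It needs no central limit theorem and no enumeration of partitions or of pairs of walks. It gives weak convergence in probability when the limiting moments determine a measure, and along subsequences in all cases.

The original statement omits any determinacy hypothesis, and we show that it is false without one. It holds for all tensors with given parameters if and only if the moment sequence $(M_{r+2})_{r\geq0}$ is determinate. The same count also gives a short proof of the central limit theorem for connected trace invariants.
\end{abstract}

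\tableofcontents

\section{Introduction and main results}

\subsection{General framework}

\paragraph{Symmetric tensor.}
Fix $p\geq2$ and write $[N]=\{1,\ldots,N\}$. We view a real symmetric tensor of order $p$ and dimension $N$ as a family $T=(T_e)$ of real numbers indexed by the multisets $e$ of $p$ elements of $[N]$. There are at most $N^p$ such multisets. We call $e$ \emph{proper} if its $p$ elements are distinct.

\paragraph{Hypergraph.}
By a \emph{hypergraph} $H$ we mean a finite non-empty multiset of hyperedges, each of which is a multiset of $p$ vertices. We write $V(H)$ for the set of vertices that occur, $\Eb(H)$ for the set of distinct hyperedges, and $m(e)$ for the multiplicity of $e\in\Eb(H)$. The \emph{incidence graph} of $H$ is the bipartite multigraph on $V(H)\sqcup\Eb(H)$ with one edge for each occurrence of a vertex in an element of $\Eb(H)$. We say that $H$ is \emph{connected} if this graph is connected, and a \emph{fat hypertree} if it is a tree.

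In a fat hypertree all hyperedges are proper, and two distinct hyperedges share at most one vertex. A \emph{step} is a move from a vertex to a different vertex of a common hyperedge. Each step therefore uses a well-defined hyperedge.

\paragraph{Trace invariant.}
A hypergraph with vertices in $[N]$ encodes the monomial $T^H:=\prod_{e\in\Eb(H)}T_e^{m(e)}$. The \emph{injective trace} of an arbitrary hypergraph $H$ is
\[
\Tr^0_H(T):=\sum_{\phi:V(H)\to[N]\ \mathrm{injective}}T^{\phi(H)}.
\]

\paragraph{Moment problem.}
The moment sequence of a finite positive measure on $\R$ is \emph{determinate} if no other positive measure on $\R$ has the same moments. We write $\mu(f)=\int f\,\dd\mu$.

\subsection{Main results}

The model is that of Bonnin and Imbert \cite[Definition 1.5]{BI}.

\begin{definition}\label{def:hw}
A \emph{heavy-Wigner tensor} with parameters $(M_r)_{r\geq2}$ is a sequence $T=T^{(N)}$ of random real symmetric tensors whose entries $T_e$ are independent and centered, and satisfy for every $r\geq2$
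\begin{equation}\label{eq:hw}
C_r:=\sup_{N}\max_e N^{p-1}\big|\E T_e^r\big|<\infty,
\qquad
\max_{e\ \mathrm{proper}}\big|N^{p-1}\E T_e^r-M_r\big|\xrightarrow[N\to\infty]{}0 .
\end{equation}
\end{definition}

\begin{remark}
We have made explicit the uniformity in $e$, which is used in the proof of \cite[Theorem 1.6]{BI}. Convergence for each fixed $e$ would not be enough, since it survives the deletion of all entries with an index larger than $\sqrt N$.
\end{remark}

Put $M_1=0$. For a connected hypergraph $H$, set
\[
\tau(H):=\prod_{e\in\Eb(H)}M_{m(e)}\quad\text{if $H$ is a fat hypertree},\qquad \tau(H):=0\quad\text{otherwise.}
\]

\paragraph{Contraction of a heavy-Wigner tensor.}
Assume $M_2>0$. Let $\mu_N$ be the empirical spectral distribution of the symmetric matrix
\[
(\At)_{a,b}:=\frac{1}{\sqrt{M_2\,(p-2)!}}\sum_{j_1,\ldots,j_{p-2}\in[N]}T_{a,b,j_1,\ldots,j_{p-2}} .
\]
Let $\mathcal T_k^\bullet$ be the set of isomorphism classes of rooted fat hypertrees $(H,o)$ of total multiplicity $k$. Let $\Aut(H,o)$ be the group of permutations of $V(H)$ that fix $o$ and preserve the hyperedges with their multiplicities. Let $P_k(H,o)$ be the set of walks of $k$ steps from $o$ to $o$ that use each hyperedge $e$ exactly $m(e)$ times. Define $\eta_0=1$ and
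\begin{equation}\label{eq:eta}
\eta_k:=\theta^k\sum_{(H,o)\in\mathcal T_k^\bullet}\frac{|P_k(H,o)|}{|\Aut(H,o)|}\,\tau(H),
\qquad \theta:=\sqrt{\frac{(p-2)!}{M_2}} .
\end{equation}
These are the numbers $\eta_k^{(M'_r)}$ of \cite{BI}, where $M'_r=\theta^rM_r$.

Theorem 1.7 of \cite{BI} asserts that $\mu_N$ converges weakly in probability to a probability measure with moments $(\eta_k)$. The argument given there establishes convergence of the moments. This implies the assertion when $(\eta_k)$ is determinate, a condition that the statement leaves out. Our main purpose is to give a short proof of the following form of the theorem.

\begin{theorem}\label{thm:main}
Let $T$ be a heavy-Wigner tensor with $M_2>0$. Every subsequence of $(\mu_N)$ has a further subsequence that converges weakly in probability to a deterministic probability measure with moments $(\eta_k)_{k\geq0}$. In particular, if $(\eta_k)$ is determinate, then $\mu_N$ converges weakly in probability to the measure with these moments.
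\end{theorem}

The complete proof is Section \ref{sec:main}.

\paragraph{Range of validity.}
Subsequences cannot be dispensed with in general. The next theorem proves the assertion of \cite[Theorem 1.7]{BI} for every parameter sequence for which it is true.

\begin{theorem}\label{thm:sharp}
Let $(M_r)_{r\geq2}$, with $M_2>0$, be the parameters of some heavy-Wigner tensor of order $p$. Then $(M_{r+2})_{r\geq0}$ is a moment sequence, and the following are equivalent.
\begin{enumerate}
\item[(i)] The sequence $(M_{r+2})_{r\geq0}$ is determinate.
\item[(ii)] For every heavy-Wigner tensor of order $p$ with these parameters, $\mu_N$ converges weakly in probability.
\end{enumerate}
In that case the limit is a deterministic probability measure with moments $(\eta_k)$. For every $p\geq2$ there is a heavy-Wigner tensor with $M_r=\exp(r^2/2)$ for which $\mu_N$ does not converge.
\end{theorem}

This is proved in Section \ref{sec:sharp}. The Erd\H{o}s--R\'enyi and truncated L\'evy tensors of \cite{BI} have parameters of at most exponential growth, so the missing hypothesis holds for them (Lemma \ref{lem:growth}).

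\paragraph{Convergence of the trace invariants.}
The proof of Theorem \ref{thm:main} does not use the central limit theorem of \cite{BI}, but that result can be shortened too. A \emph{gluing} of $H_1,\ldots,H_n$ is a partition of $\bigsqcup_iV(H_i)$ in which each block contains at most one vertex of each $H_i$. We denote by the same letter $G$ a gluing and its quotient hypergraph, where the multiplicities of coinciding hyperedges are added.

\begin{theorem}[{\cite[Theorems 1.6 and 2.4]{BI}}]\label{thm:clt}
Let $T$ be a heavy-Wigner tensor. For connected $H$ we have $N^{-1}\E\Tr^0_H(T)\to\tau(H)$. The finite-dimensional distributions of
\[
Z_N(H):=N^{-1/2}\big(\Tr^0_H(T)-\E\Tr^0_H(T)\big),\qquad H\text{ connected},
\]
converge to those of a centered Gaussian process. Its covariance at $(H_1,H_2)$ is $\sum_G\tau(G)$, the sum being over the gluings in which $H_1$ and $H_2$ share a hyperedge.
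\end{theorem}

Connectedness is also assumed in the proof in \cite{BI}. Theorem \ref{thm:clt} is proved in Section \ref{sec:clt}.

\subsection{Relation to previous works}

\paragraph{Matrix contraction.}
The case $p=2$ goes back to Zakharevich \cite{Zak} and, for weighted sparse graphs, to Khorunzhy, Shcherbina and Vengerovsky \cite{KSV}. For general $p$, the proof in \cite{BI} has three parts.

The first is the limit of the expected injective traces, which extends work of Male \cite{Male}. We keep this classical power counting, and reprove it as Lemma \ref{lem:count}. The second expands $\Tr\At^k$ over the vertex partitions of a cyclic hypergraph, and then counts the partitions that produce a given hypertree and walk. We replace it by reading off one coefficient of a polynomial. The third bounds the variance of the moments by means of the central limit theorem, whose proof computes all joint moments of the injective traces. We replace it by the observation that one tensor entry affects at most $p^2$ matrix entries, so that its influence on $\mu_N(f)$ is of order $1/N$. This step uses only second moments and no combinatorics. It also concentrates the measure itself, which is why Theorem \ref{thm:main} has content in the indeterminate case.

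\paragraph{Sparse hypergraphs.}
Vengerovsky \cite{Ven} treated sparse Erd\H{o}s--R\'enyi hypergraphs with i.i.d.\ weights, under a growth condition on the moments of the weights. The decomposition of the matrix as a sum over hyperedges appears there, and the variance is bounded by enumerating pairs of walks.

Deriving concentration from the Lipschitz property of traces is a standard idea. See Guionnet and Zeitouni \cite{GZ}, and Mukherjee, Pal and Talukdar \cite{MPT} for hypergraph matrices. Stephan and Zhu \cite{SZ} apply the Efron--Stein inequality to local functionals of sparse hypergraphs.

\paragraph{Moment problem.}
For $p=2$ and i.i.d.\ entries, Jung \cite{Jung} obtains a limiting spectral measure whenever the row sums converge in law. We have not found the equivalence of Theorem \ref{thm:sharp} in the literature, but its ingredients are known. They are truncation, as in Ben Arous and Guionnet \cite{BAG}; the spectral atoms created by finite components, as in Bauer and Golinelli \cite{BG}; and the discrete solutions of indeterminate moment problems \cite{Lei,Sim}.

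\paragraph{Invariant polynomials.}
The central limit theorem for heavy-Wigner matrices is due to Benaych-Georges, Guionnet and Male \cite{BGM}, whose joint moment computation is adapted in \cite{BI}. We use instead the cumulant method familiar from subgraph counts, see Janson \cite{Jan}.

\section{Contracted heavy-Wigner tensor}\label{sec:main}

This section proves Theorem \ref{thm:main}. The contraction is linear in the independent entries:
\[
\At=\sum_eT_eB_e,\qquad
(B_e)_{a,b}:=\frac{\#\{(j_1,\ldots,j_{p-2}):\{a,b,j_1,\ldots,j_{p-2}\}=e\text{ as multisets}\}}{\sqrt{M_2\,(p-2)!}} .
\]
The symmetric matrices $B_e$ have two evident properties.
\begin{enumerate}
\item[(B1)] The entries of $B_e$ are non-negative, vanish outside $e\times e$, and have sum at most $\beta:=p!/\sqrt{M_2\,(p-2)!}$.
\item[(B2)] If $e$ is proper, then $B_e$ is $\theta$ times the adjacency matrix of the complete graph on $e$.
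\end{enumerate}

\subsection{Convergence of the moments}

\begin{lemma}\label{lem:count}
If $H$ is connected, then $N^{-1}\E\Tr^0_H(T)\to\tau(H)$.
\end{lemma}

\begin{proof}
Let $v=|V(H)|$ and $q=|\Eb(H)|$. The incidence graph is connected, with $v+q$ vertices and $pq$ edges. Hence
\begin{equation}\label{eq:euler}
v-(p-1)q\leq1,
\end{equation}
with equality exactly for fat hypertrees. There are $(1+o(1))N^v$ injections $\phi$. By independence and \eqref{eq:hw}, the quantity $N^{(p-1)q}\,\E T^{\phi(H)}$ is bounded, and it tends to $\tau(H)$ if $H$ is a fat hypertree. Both statements are uniform in $\phi$, and summing over $\phi$ gives the result.
\end{proof}

\begin{proposition}\label{prop:mean}
For every $k\geq1$, $N^{-1}\E\Tr\At^k\to\eta_k$.
\end{proposition}

\begin{proof}
For $o\in[N]$, let $w(H,o)$ be the coefficient of the monomial $T^H$ in
\[
(\At^k)_{o,o}=\sum_{e_1,\ldots,e_k}T_{e_1}\cdots T_{e_k}\,(B_{e_1}\cdots B_{e_k})_{o,o}.
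\]
By (B1), a non-zero term has $o\in e_1$ and $e_t\cap e_{t+1}\neq\emptyset$ for all $t<k$. So only connected hypergraphs containing $o$ occur. The definition of $B_e$ commutes with relabelling, so $w(H,o)$ depends only on the isomorphism class of $(H,o)$, and not on $N$. Each rooted copy of $(H,o)$ in $[N]$ is the image of exactly $|\Aut(H,o)|$ injections. Summing over the root therefore gives
\begin{equation}\label{eq:expansion}
\Tr\At^k=\sum_{(H,o)}\frac{w(H,o)}{|\Aut(H,o)|}\,\Tr^0_H(T),
\end{equation}
a finite sum over the classes of connected rooted hypergraphs of total multiplicity $k$. Products of adjacency matrices count walks, so (B2) gives $w(H,o)=\theta^k|P_k(H,o)|$ when $H$ is a fat hypertree. Now apply Lemma \ref{lem:count} to each term and compare with \eqref{eq:eta}.
\end{proof}

\subsection{Variance of the linear statistics}

Let $C^1_c$ be the space of continuously differentiable real functions with compact support. For $f\in C_c^1$ and real symmetric matrices $X,D$,
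\begin{equation}\label{eq:derivative}
\Tr f(X+D)-\Tr f(X)=\int_0^1\Tr\big(D\,f'(X+sD)\big)\,\dd s .
\end{equation}
Indeed, this holds for polynomials by cyclicity of the trace. It extends to $f$ by polynomial approximation in the $C^1$ norm on an interval containing all the spectra.

We also use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. If $F$ is a square-integrable function of finitely many independent variables $T_e$, and $F^{(e)}$ is obtained by replacing $T_e$ with an independent copy $T'_e$, then $\Var F\leq\frac12\sum_e\E(F-F^{(e)})^2$.

\begin{proposition}\label{prop:var}
For $f\in C^1_c$, $\Var\mu_N(f)\leq C_2\,\beta^2\|f'\|_\infty^2/N$.
\end{proposition}

\begin{proof}
Let $F=\mu_N(f)=N^{-1}\Tr f(\At)$. For symmetric $X$, the operator norm of $f'(X)$ is at most $\|f'\|_\infty$, and hence so is the modulus of each entry. By \eqref{eq:derivative} with $D=(T'_e-T_e)B_e$ and (B1),
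\[
|F-F^{(e)}|\leq \frac{\beta\|f'\|_\infty}{N}\,|T_e-T'_e| .
\]
It remains to note that $\frac12\sum_e\E(T_e-T'_e)^2=\sum_e\E T_e^2\leq C_2N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:mean}, the moments of the deterministic measures $\E\mu_N$ converge to $(\eta_k)$. These measures are therefore tight, and every power of $x$ is uniformly integrable with respect to them. So any subsequence has a further subsequence along which $\E\mu_N$ converges weakly to a probability measure $\nu$ with moments $(\eta_k)$. Along it, Proposition \ref{prop:var} gives $\mu_N(f)\to\nu(f)$ in probability for all $f\in C^1_c$. Since $\nu$ has mass one, this is weak convergence in probability. If $(\eta_k)$ is determinate, $\nu$ does not depend on the subsequence, and the whole sequence converges.
\end{proof}

\section{Application 1: range of validity}\label{sec:sharp}

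We now deduce Theorem \ref{thm:sharp}. The following consequence of the binomial formula is used twice. If $\E Y_e^r=O(N^{1-p})$ for every $r\geq1$, uniformly in $e$, then
\begin{equation}\label{eq:center}
\E(Y_e-\E Y_e)^r=\E Y_e^r+O(N^{2-2p})\qquad\text{for every }r\geq2,\text{ uniformly in }e.
\end{equation}

\subsection{Determinate parameters}

We begin with parameters of exponential growth; compare \cite[Lemma 3.4]{BI}.

\begin{lemma}\label{lem:growth}
Let $T$ be a heavy-Wigner tensor with $M_2>0$ and $|M_r|\leq a^r$ for all $r\geq2$. Then $|\eta_k|\leq((p-1)\theta a)^k\,k!$, and $(\eta_k)$ is determinate.
\end{lemma}

\begin{proof}
The ratio $|P_k(H,o)|/|\Aut(H,o)|$ is at most the number of orbits of $\Aut(H,o)$ on $P_k(H,o)$. So $|\eta_k|$ is at most $(\theta a)^k$ times the number of isomorphism classes of triples $(H,o,\gamma)$ with $\gamma\in P_k(H,o)$.

Reveal $\gamma$ step by step, together with the hyperedges it uses, and number the vertices as they appear. Before step $t$, at most $(p-1)(t-1)$ vertices other than the current one have been revealed. The step either goes to one of them through a revealed hyperedge, or enters a new hyperedge. Since $H$ is a fat hypertree, a new hyperedge brings $p-1$ new vertices, which we number starting with the endpoint of the step. There are thus at most $(p-1)(t-1)+1\leq(p-1)t$ options at step $t$, and the list of options taken determines the class. This proves the bound. Finally, a moment sequence bounded in modulus by $R^kk!$ is determinate \cite[Proposition 1.5]{Sim}.
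\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, (i)$\Rightarrow$(ii)]
Let $T$ have parameters $(M_r)$, and set
\[
\rho_{N,e}(\dd x):=N^{p-1}x^2\,\P(T_e\in\dd x).
\]
Along any sequence of proper hyperedges $e_N$, the moments of $\rho_{N,e_N}$ converge to $(M_{r+2})_{r\geq0}$. By tightness and uniform integrability, this is the moment sequence of a finite positive measure $\rho$. Assume (i). Then $\rho$ is unique, so $\rho_{N,e_N}\to\rho$ weakly for every such sequence.

Take $L>0$ with $\rho(\{-L,L\})=0$ and $\rho([-L,L])>0$. Such $L$ can be arbitrarily large. Put $Y_e=T_e\one_{|T_e|\leq L}$ and $S_e=Y_e-\E Y_e$. We have
\[
|\E Y_e|=|\E T_e\one_{|T_e|>L}|\leq C_2N^{1-p}/L,\qquad |\E Y_e^r|\leq C_2L^{r-2}N^{1-p}\quad(r\geq2).
\]
For $r\geq2$, we also have $N^{p-1}\E Y_e^r\to\int_{-L}^Lx^{r-2}\,\dd\rho$. This holds along every sequence of proper hyperedges, and hence uniformly. By \eqref{eq:center}, $S$ is a heavy-Wigner tensor with these limits as parameters. They are bounded by $M_2L^{r-2}$, and the one of order two is positive. The matrix $X_N=\sum_eS_eB_e$ is a constant multiple of the normalized contraction of $S$. By Lemma \ref{lem:growth} and Theorem \ref{thm:main}, $N^{-1}\E\Tr f(X_N)$ converges for every $f\in C_c^1$.

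Let $D=\At-X_N=\sum_e(T_e-S_e)B_e$. The coefficients $T_e-S_e$ are independent and centered, with variance at most $\E T_e^2\one_{|T_e|>L}\leq C_4N^{1-p}/L^2$. Since $\Tr B_e^2\leq\beta^2$, we get $\E\Tr D^2\leq\beta^2C_4N/L^2$. By \eqref{eq:derivative} and the Cauchy--Schwarz inequality,
\[
\big|\E\mu_N(f)-N^{-1}\E\Tr f(X_N)\big|
\leq\|f'\|_\infty\big(N^{-1}\E\Tr D^2\big)^{1/2}
\leq\frac{\beta\sqrt{C_4}\,\|f'\|_\infty}{L}
\]
for all $N$. Letting $L\to\infty$ shows that $\E\mu_N(f)$ is a Cauchy sequence. All the subsequential limits in Theorem \ref{thm:main} therefore coincide. This proves (ii) and identifies the moments of the limit.
\end{proof}

\subsection{Indeterminate parameters}

In a sparse tensor, an atom in the law of the entries produces an atom in the spectrum.

\begin{lemma}\label{lem:atom}
Let $\Pi$ be a non-zero finite positive measure on $\R\setminus\{0\}$ with all moments finite. There is a heavy-Wigner tensor with parameters $M_r=\int y^r\,\dd\Pi$, $r\geq2$, such that
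\[
\liminf_{N\to\infty}\E\mu_N\big(\{(p-1)\theta x\}\big)>0\qquad\text{for every atom $x$ of $\Pi$.}
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the mass of $\Pi$. When $N^{p-1}>\lambda$, take the $Y_e$ i.i.d.\ with law $(1-\lambda N^{1-p})\delta_0+N^{1-p}\Pi$. For smaller $N$ take $Y_e=0$. By \eqref{eq:center}, $T_e=Y_e-\E Y_e$ defines a heavy-Wigner tensor with the required parameters. The matrix $X_N=\sum_eY_eB_e$ differs from $\At$ by a multiple of the all-ones matrix.

Call a proper hyperedge $e$ \emph{isolated} if $Y_e=x$ and $Y_{e'}=0$ for every other $e'$ meeting $e$. At most $pN^{p-1}$ multisets meet $e$. For large $N$, the expected number of isolated hyperedges is therefore at least
\[
\binom Np N^{1-p}\,\Pi(\{x\})\,(1-\lambda N^{1-p})^{pN^{p-1}}\sim\frac{\Pi(\{x\})\exp(-p\lambda)}{p!}\,N .
\]
Isolated hyperedges are disjoint. By (B1) and (B2), their indicator vectors are eigenvectors of $X_N$ with eigenvalue $(p-1)\theta x$. Differences of these vectors are annihilated by the all-ones matrix. So the multiplicity of this eigenvalue in $\At$ is at least the number of isolated hyperedges minus one.
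\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:sharp}]
Call $x$ \emph{admissible} if it is an atom of some finite positive measure $\Pi$ on $\R\setminus\{0\}$ with $\int y^r\,\dd\Pi=M_r$ for all $r\geq2$. We claim that (ii) allows only countably many admissible points.

Indeed, two heavy-Wigner tensors with the same parameters can be interlaced, by using one for even $N$ and the other for odd $N$. The result is again a heavy-Wigner tensor with these parameters. Under (ii), all these tensors thus have the same limit $\nu$, which is deterministic by Theorem \ref{thm:main}. In particular $\E\mu_N\to\nu$ weakly for each of them. By Lemma \ref{lem:atom} and the portmanteau theorem for closed sets, $(p-1)\theta x$ is an atom of $\nu$ for every admissible $x$. The claim follows.

Consider first $M_r=\exp(r^2/2)$. We use the discrete laws with lognormal moments (see \cite{Lei}),
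\[
\Pi_s=c_s\sum_{n\in\mathbb Z}\exp\big(-(n+s)^2/2\big)\,\delta_{\exp(n+s)},\qquad s\in[0,1),
\]
where $c_s$ normalizes the mass to one. Completing the square and shifting $n$ by $r$ gives $\int y^r\,\dd\Pi_s=\exp(r^2/2)$. By Lemma \ref{lem:atom} these are the parameters of a heavy-Wigner tensor. Every $x>0$ is admissible, so (ii) fails.

Now let $(M_{r+2})$ be any indeterminate moment sequence. We use the classical description of the von Neumann, or N-extremal, solutions of an indeterminate moment problem \cite[Theorem 5 and Section 4]{Sim}. Each of them is carried by a set with no finite accumulation point, and every real number is an atom of exactly one of them. The one that charges $0$ has countably many atoms. For every $x$ outside this countable set, the solution $\rho$ that charges $x$ vanishes near $0$. Then $\Pi(\dd y)=y^{-2}\rho(\dd y)$ is finite, and shows that $x$ is admissible. Hence (ii) fails, which proves (ii)$\Rightarrow$(i).
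\end{proof}

\section{Application 2: central limit theorem}\label{sec:clt}

The joint cumulant of random variables $X_1,\ldots,X_n$ is
\[
\kappa(X_1,\ldots,X_n)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\E\prod_{i\in I}X_i ,
\]
where $\pi$ runs over the partitions of $[n]$. It is multilinear, and it vanishes when the variables split into two independent non-empty groups. For $n\geq2$ it is unchanged by centering.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The first assertion is Lemma \ref{lem:count}. Let $n\geq2$ and let $H_1,\ldots,H_n$ be connected. A family of injections $V(H_i)\to[N]$ amounts to a gluing $G$ together with one injection $\phi:V(G)\to[N]$. Hence
\[
\kappa\big(Z_N(H_1),\ldots,Z_N(H_n)\big)=N^{-n/2}\sum_G\sum_\phi\kappa\big(T^{\phi(H_1)},\ldots,T^{\phi(H_n)}\big).
\]
If $G$ is disconnected, the inner cumulant vanishes by independence. If $G$ is connected, each term of that cumulant is a constant times a product of moments of single entries, in which every distinct hyperedge of $\phi(G)$ occurs at least once. Each such moment is $O(N^{1-p})$. By \eqref{eq:euler}, the sum over $\phi$ is
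\[
O\big(N^{|V(G)|-(p-1)|\Eb(G)|}\big)=O(N).
\]
So all cumulants of order $n\geq3$ tend to zero.

For $n=2$ the inner cumulant is $\E T^{\phi(G)}-\E T^{\phi(H_1)}\,\E T^{\phi(H_2)}$. It vanishes unless $H_1$ and $H_2$ share a hyperedge in $G$. If they do, that hyperedge contributes two moments to the second product, which gains a factor $O(N^{1-p})$ and is negligible. The first term contributes $N^{-1}\E\Tr^0_G(T)$, which tends to $\tau(G)$.

All joint cumulants, and hence all joint moments, thus converge to those of the stated Gaussian process. Gaussian laws are determined by their moments, so the finite-dimensional distributions converge.
\end{proof}

\begin{remark}
Assume $M_2>0$. By \eqref{eq:expansion}, $\Tr\At^k$ is a fixed linear combination of injective traces of connected hypergraphs. So the variables $N^{-1/2}(\Tr\At^k-\E\Tr\At^k)$, $k\geq1$, are jointly asymptotically Gaussian, with covariance given by bilinearity. This recovers \cite[Theorem 3.6]{BI}, and requires no determinacy.
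\end{remark}

\end{document}
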